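# Root-Exponential Lower Bounds for Learning ReLU Networks via Hyperbolic Chirps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of learning a bias-free, 1-hidden layer ReLU network with $k$ neurons and output weights of both signs, from Gaussian inputs in about $d$ dimensions. We prove that every statistical query algorithm has cost at least $(1+\sqrt k/d)^{\Omega(d)}$, even when the labels are exact. For $k\ge d^{2+\delta}$ this is $k^{\Omega(d)}$, which is optimal and equals the cost of tabulating an arbitrary Lipschitz function. For $d\ge\sqrt k$ it is $e^{\Omega(\sqrt k)}$. Our hard networks have all their weights in one plane. We give an algorithm that learns every such network in time $(dk/\varepsilon)^{O(\sqrt k)}$, so for them the square root is the correct exponent. Under the learning with errors assumption we obtain lower bounds against all algorithms. A superpolynomial bound persists when the label noise is $2^{-k^{1-\delta}}$, and when noiseless labels are reported to $k^{1-\delta}$ binary places.

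## 1 Introduction

**Motivation.** Jagatap and Hegde (2018) train bias-free ReLU networks on noiseless Gaussian data by alternating minimization. Their guarantee needs a starting point near the teacher, and they ask for guarantees at greater depth. Behind both issues lies one question: which teachers can be learned efficiently from scratch?

With one hidden layer and positive output weights, all of them can (Zheng, 2026; Diakonikolas et al., 2026). The next case is that of output weights of both signs, which also occurs inside every deeper network. Here the algorithm of Diakonikolas and Kane (2024) takes time $(dk/\varepsilon)^{O(k)}$. The published lower bounds that we know of either restrict the learner to statistics linear in the label, or use biases. Both restrictions matter, because a bias-free network is homogeneous and the *square* of its label always reveals a relevant direction (Chen et al., 2021).

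**Our contributions.** We prove three results for bias-free networks with one hidden layer.

1. With exact labels and arbitrary statistical queries (SQ), learning costs $(1+\sqrt k/d)^{\Omega(d)}$ (Theorem 1). This is unconditional. It is optimal up to the constant in the exponent when $k\ge d^{2+\delta}$.
2. If learning with errors (LWE) with polynomial modulus is hard, no polynomial-time learner exists, even with exponentially small noise. If LWE is exponentially hard, learning with inverse-polynomial noise takes time $e^{\widetilde\Omega(\sqrt k)}$ (Theorem 2).
3. Networks whose weights lie in an unknown plane can be learned in time $(dk/\varepsilon)^{O(\sqrt k)}$, with or without noise (Theorem 3). Both root-exponential lower bounds hold for these networks, so their complexity is $e^{\widetilde\Theta(\sqrt k)}$.

**Techniques.** With biases, a periodic function of $z=\langle s,x\rangle$ hides the direction $s$. Without biases, one can let a public coordinate $t$ stand in for the constant, and use $|t|\varphi(z/t)$. A learner can then select examples with small $t$ and look beyond the last oscillation of $\varphi$. Hence $\varphi$ must oscillate over an exponentially long range with few pieces. Moreover, the distribution of its values must be the same everywhere in that range, to exponential accuracy.

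A triangle wave with breakpoints $\sinh(j/m)$ does this. We call it a *hyperbolic chirp*. Its rising and falling pieces each carry a bias, and the two biases cancel exactly. Using $m$ scales with $m$ pieces each gives accuracy $e^{-\Omega(m)}$ from $O(m^2)$ neurons. The same trade-off appears in Newman's (1964) rational approximation of $|x|$.

The chirp is not periodic, so it cannot be evaluated on an LWE sample. We instead write it as an average of high-frequency waves, which lets us simulate it under large noise. We then remove the noise by *bootstrapping*. Many chirps that are hidden by a small noise look like a larger noise, and this hides a further layer of larger chirps.

| Paper | Networks | Labels | Learner | Cost |
|---|---|---|---|---|
| Diakonikolas, Kane (2024) | bias-free | exact | algorithm | $(dk/\varepsilon)^{O(k)}$ |
| Diakonikolas et al. (2020) | bias-free, planar | exact | correlational SQ | $d^{\Omega(k)}$ for large $d$ |
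| Chen et al. (2022) | two hidden layers, biases | exact | SQ; any, conditionally | superpolynomial |
| Li et al. (2024) | biases | noise $1/\mathrm{poly}(d)$ | any, conditionally | superpolynomial |
| Theorem 1 | bias-free, planar | exact | SQ | $(1+\sqrt k/d)^{\Omega(d)}$ |
| Theorem 2(a) | bias-free, planar | noise $1/\mathrm{poly}(d)$ | any, under exponential LWE | $e^{\widetilde\Omega(\sqrt k)}$ |
| Theorem 2(b) | bias-free | noise $2^{-k^{1-\delta}}$ | any, under LWE | superpolynomial |
| Theorem 3 | bias-free, planar | exact or noisy | algorithm | $(dk/\varepsilon)^{O(\sqrt k)}$ |

*Table 1: Signed networks under Gaussian inputs.*

**Comparison with prior work.** Goel et al. (2020) and Diakonikolas et al. (2020) give lower bounds for correlational queries. Chen et al. (2021) evade them in time $\mathrm{poly}(d)e^{\mathrm{poly}(k/\varepsilon)}$. Liu and Yan (2027) achieve polynomial time when the number of negative weights is fixed. Our algorithm borrows two of their devices: differentiating a Gaussian average with respect to scale, and choosing a scale by pigeonhole.

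Noise-free hardness is known for deeper networks with biases (Daniely and Vardi, 2021; Chen et al., 2022). Vempala and Wilmes (2019) observed that nondegenerate *finite* families of real-valued functions admit no general SQ lower bound. Our family is continuous. It follows the hidden-direction method of Diakonikolas et al. (2017), which Diakonikolas et al. (2023) extended to singular distributions.

The closest work is that of Li et al. (2024), which builds on Song et al. (2021). It reduces continuous LWE (Bruna et al., 2021) to learning a periodic network with biases, and leaves exponentially small noise open. Theorem 2(b) treats that regime and needs no biases. Our passage from LWE to Gaussian inputs adapts Gupte et al. (2022), and our acceptance step is in the spirit of the rejection kernels of Brennan et al. (2018).

**Paper organization.** Section 2 defines the model and the chirp. Section 3 states and proves the theorems, using lemmas from Appendix A. Section 4 lists what remains open.

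## 2 Mathematical model

**Notation.** The letters $c,C$ denote positive absolute constants, and $G,G_1,\dots$ denote independent standard normal variables. The orthonormal Hermite polynomials are $h_l$. The Hermite tensors $\mathbf H_l$ satisfy $\langle\mathbf H_l(x),s^{\otimes l}\rangle=h_l(\langle s,x\rangle)$ for unit $s$. Distances between distributions are in total variation.

**Bias-free ReLU networks.** The input is $X=(t,x)\sim\mathcal N(0,I_{1+d})$, with $d\ge2$. The class $\mathcal F_k$ consists of the functions
$$f(X)=\sum_{i=1}^k a_i\,\mathrm{ReLU}(\langle w_i,X\rangle),\qquad \|w_i\|=1,$$
whose *weight* $\sum_i|a_i|$ is at most 1. They are 1-Lipschitz. A network is *planar* if its $w_i$ lie in a two-dimensional subspace.

Labels are $y=f(X)+\sigma G$, and they are *exact* if $\sigma=0$. To learn to error $\varepsilon$ is to output, with probability $2/3$, a hypothesis $\hat f$ of any form with $\mathbb E(\hat f-f)^2\le\varepsilon^2$. Our lower bounds hold with any positive constant in place of $2/3$.

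An SQ algorithm adaptively chooses measurable functions $Q(X,y)\in[-1,1]$, and receives each $\mathbb EQ$ up to an adversarial error $\tau\le1$. If it makes $M\ge1$ queries, its *cost* is $M/\tau^2$.

**Learning with errors.** Fix a modulus $d<q\le\mathrm{poly}(d)$ and a symmetric error law on $\mathbb Z_q$ with $\mathbb E\cos(2\pi e/q)\ge1/2$. An LWE sample is $(a,\langle a,s\rangle+e)$, where $a\in\mathbb Z_q^d$ is uniform. All samples share a uniform secret $s\in\{\pm1\}^d$. We call LWE *$T$-hard* if no circuit of size $T$ distinguishes such samples from uniform ones with advantage $1/T$.

For suitable parameters, this problem is as hard as the standard one of Regev (2009) in dimension $\Omega(d/\log d)$ (Micciancio, 2018). Accordingly, the usual assumption is $T=d^{\omega(1)}$, and by *exponential hardness* we mean $T=2^{\Omega(d/\log d)}$.

Circuits read real numbers through their binary digits, and a learner's size includes the evaluation of its hypothesis. We describe reductions over the reals. Each step evaluates an explicit function or samples an explicit one-dimensional law. It can therefore be implemented, with error $2^{-\Omega(d)}$, in size polynomial in $d$ and the number of digits read.

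**The hyperbolic chirp.** Fix integers $m\ge10$ and $J\ge2$, and put $u_j=\sinh(j/m)$ for $j\in\mathbb Z$. Let $\varphi$ interpolate linearly between the values $\varphi(u_j)=(-1)^j$. Let $\varphi_J$ do the same, but with the value 0 at $u_j$ for $|j|\ge J$.

Since $\varphi_J$ has compact support, $\varphi_J(u)=\sum_{|j|\le J}c_j|u-u_j|$, where $2c_j$ is the jump in slope at $u_j$. For $s\in\mathbb R^d$ define
$$F_s(t,x)=|t|\,\varphi_J\!\left(\frac{\langle s,x\rangle}{t}\right)=\sum_{|j|\le J}c_j\,\big|\langle s,x\rangle-u_jt\big| .$$
Both gaps next to $u_j$ are at least $e^{-1/(2m)}\cosh(j/m)/m$, so $|c_j|\le3m/\cosh(j/m)$. Also $\|(-u_j,s)\|\le\max(1,\|s\|)\cosh(j/m)$. Each absolute value is a sum of two ReLUs. Hence
$$F_s\text{ is planar and bias-free, with width}\le6J\text{ and weight}\le18mJ\max(1,\|s\|).\tag{1}$$

Put $\alpha=\cosh\frac1{2m}$ and $\beta=\sinh\frac1{2m}$. The values of the chirp follow the probability density
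$$\nu(v)=\frac{m\alpha\beta}{\alpha^2-\beta^2v^2},\qquad -1\le v\le1,$$
which is even and lies between $1/3$ and $1$. Precisely, Lemma 1 shows that whenever $|\psi|\le1$ and $\int\psi\,d\nu=0$,
$$\left|\mathbb E\left[e^{i\omega G}\,\psi\!\left(\varphi\Big(\frac{\mu+\kappa G}{t}\Big)\right)\right]\right|\le C\exp\left(\frac{\omega^2}2-\frac14\min\Big\{m,\frac{m^2\kappa^2}{t^2+\mu^2}\Big\}\right).\tag{2}$$

## 3 Lower bounds, algorithm and analysis

### 3.1 Statistical queries with exact labels

**Theorem 1.** *Let $d\ge2$ and $k\ge C$. Every SQ algorithm that learns the planar networks in $\mathcal F_k$ from exact labels to error $ck^{-3/2}$ has cost at least $c\,(1+\sqrt k/d)^{cd}$.*

*Proof.* Take $m=\lfloor\sqrt{k/6}\rfloor$ and $J=m^2$, and draw $s\sim\mathcal N(0,I_d/d)$. Let $P_s$ be the law of $(X,F_s(X))$. Let $P_0$ be the law of $(X,|t|v)$, with $v\sim\nu$ independent of $X$.

Fix a query $Q$ and put
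$$\psi_X(v)=Q(X,|t|v)-\int Q(X,|t|v')\,d\nu(v').$$
Then $|\psi_X|\le2$ and $\int\psi_X\,d\nu=0$. Let $X'=(t',x')$ be an independent input. The difference $\Delta(s)=\mathbb E_{P_s}Q-\mathbb E_{P_0}Q$ satisfies
$$\mathbb E_s\Delta^2=\mathbb E\Big[\psi_X\big(\varphi_J(\langle s,x\rangle/t)\big)\,\psi_{X'}\big(\varphi_J(\langle s,x'\rangle/t')\big)\Big].$$
Given $s$, the ratio $\langle s,x'\rangle/t'$ is Cauchy with scale $\|s\|$. Replacing the second $\varphi_J$ by $\varphi$ therefore costs at most $C/u_{J-1}\le Ce^{-m}$.

Now condition on $X$, $X'$ and $\langle s,x\rangle$, which fixes the first factor. With $\hat x=x/\|x\|$, the variable $\langle s,x'\rangle$ is $\mathcal N(\mu,\kappa^2)$, where
$$\mu=\langle s,\hat x\rangle\langle\hat x,x'\rangle,\qquad \kappa^2=\|x'-\langle\hat x,x'\rangle\hat x\|^2/d .$$
By (2) with $\omega=0$,
$$\mathbb E_s\Delta^2\le Ce^{-m/4}+C\,\mathbb E\exp\Big(-\frac{m^2\kappa^2}{4(t'^2+\mu^2)}\Big).$$

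Here $d\kappa^2\sim\chi^2_{d-1}$, and $\mu$ has the law of $G_1G_2/\sqrt d$. So $t'^2+\mu^2\le2m$ except with probability $2e^{-m/2}+e^{-\sqrt{md}}$. Moreover
$$\mathbb Ee^{-m\kappa^2/8}=\Big(1+\frac m{4d}\Big)^{-(d-1)/2}.$$
Put $\Xi=d\log(1+m/d)$, which is at most $\min(m,\sqrt{md})$. We obtain
$$\mathbb E_s\Delta^2\le Ce^{-\Xi/16}.\tag{3}$$

With probability at least $8/9$ we have $\|s\|\le3$, and then $F_s/(54m^3)\in\mathcal F_k$ by (1). After rescaling labels, the algorithm thus learns $F_s$ to error $10^{-3}$ with constant probability.

Fix its random coins and answer every query by its expectation under $P_0$. This produces $M$ queries and a hypothesis $\hat f$, none of which depends on $s$. By (3) and Chebyshev's inequality, these answers are all valid for $P_s$, except with probability $CM\tau^{-2}e^{-\Xi/16}$.

Consider the further query $\mathbb 1\{|\hat f(X)-y|\le|t|/8\}$. Its mean under $P_0$ is at most $1/4$, because $\nu\le1$. If $\hat f$ has error $10^{-3}$, its mean under $P_s$ is at least
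$$1-\Pr(|t|<1/8)-64^2\cdot10^{-6}\ge3/4 .$$
By (3), this happens with probability at most $Ce^{-\Xi/16}$.

Constant success probability therefore requires $M/\tau^2\ge ce^{\Xi/16}$. Since $m\ge\sqrt k/3$, the theorem follows. ∎

### 3.2 Hardness for all algorithms

**Theorem 2.** *Suppose LWE is $T$-hard, where $d^{\omega(1)}\le T\le2^d$. For large $d$, no circuit of size $T^c$ performs either of the following tasks.*

*(a) Learn the planar networks in $\mathcal F_k$, with $k=\lceil Cd^2\log d\rceil$, to error $\sigma d^{-6}$ under noise $\sigma$. Here $1/\mathrm{poly}(d)\le\sigma\le1$ is arbitrary.*

*(b) Learn $\mathcal F_k$, with $k=Bd^{14}$, to error $d^{-11}$. Here $1\le B\le\mathrm{poly}(d)$ is an arbitrary integer. The labels either have noise $\sigma=2^{-B}$, or are exact labels rounded down to multiples of $2^{-B}$.*

Choosing $B=\lceil d^{14/\delta}\rceil$ gives $B\ge k^{1-\delta}$.

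*Proof.* Set
$$m=\lceil400\,d\log d\rceil,\qquad J=2dm,\qquad\eta=d^{-4},\qquad K=d^{10}.\tag{4}$$
For $s\in\{\pm1\}^d$ write $g_s(X)=\varphi_J\big(\langle s,x\rangle/(t\sqrt d)\big)$, so that $|t|g_s=F_{s/\sqrt d}$. Define two laws of $(X,Y)$:
$$D_s:\ Y=\eta g_s(X)+G,\qquad\qquad D_0:\ Y=\eta v+G,\quad v\sim\nu .$$

Lemma 2 converts LWE samples into samples of $D_s$, and uniform samples into samples of $D_0$. Each output has error $2^{-\Omega(d)}$. Call a test *efficient* if its size is at most $T^{2c}$. For small $c$, an efficient test distinguishes $D_s$, with $s$ random, from $D_0$ with advantage at most
$$1/T+T^{2c}2^{-\Omega(d)}=d^{-\omega(1)}.\tag{5}$$
This remains true if each example is first processed at polynomial cost.

**(a)** By (1), $f=\sigma d^{-5}|t|g_s$ is a planar member of $\mathcal F_k$. Under $D_s$,
$$\sigma|t|Y/d=f(X)+(\sigma|t|/d)\,G .$$
Unless $|t|>d$, we can add independent Gaussian noise to bring the variance to $\sigma^2$. Run the learner on the resulting examples, and let $\hat g$ be $d^5\hat f/(\sigma|t|)$ clipped to $[-1,1]$.

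If the learner succeeds, then $\mathbb E|\hat g-g_s|=o(1)$. By (2), $\mathbb Eg_s^2=\int v^2d\nu+o(1)\ge2/9-o(1)$. Hence $\mathbb E[Y\hat g]\ge\eta/5$. Under $D_0$ this expectation is zero for every $\hat g$. Averaging $Y\hat g$ over $d^9$ fresh examples distinguishes the two cases, contradicting (5).

**(b)** Let $L=B+3d$, and draw independent secrets $s_{\ell i}$ for $\ell\le L$ and $i\le K$. Put
$$S_j(X)=\sum_{\ell=1}^{j}2^{-\ell}\eta\sum_{i=1}^Kg_{s_{\ell i}}(X),\qquad f=d^{-10}|t|\,S_L .$$
By (1), $f$ has width at most $6JKL\le Bd^{14}$ and weight at most $18mJ\eta Kd^{-10}\le1$.

Let $Z_\ell$ be independent copies of the variable $Z$ of Lemma 3. For $0\le j\le L$, let $\mathcal H_j$ be the source of examples $(X,Y)$ with
$$Y=S_j(X)+2^{-j}G+\sum_{\ell=j+1}^L2^{-\ell}(G_\ell+Z_\ell).$$
The secrets are drawn once, and all other variables are fresh in each example.

We compare $\mathcal H_j$ with $\mathcal H_{j-1}$. For each $i$, the label in $\mathcal H_j$ is $2^{-j}(\eta g_{s_{ji}}(X)+G)$ plus terms that can be generated without $s_{ji}$. By (5), we may replace $g_{s_{ji}}(X)$ by a fresh $v_i\sim\nu$. Do this for $i=1,\dots,K$ in turn.

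Level $j$ then contributes $2^{-j}\eta\sum_iv_i$. By Lemma 3, this is within $2^{-\Omega(d)}$ of $2^{-(j-1)}G'+2^{-j}Z_j$, with $G'$ a new standard normal. Renaming $G$ as $G_j$ gives $\mathcal H_{j-1}$.

There are polynomially many replacements in all. So no efficient test distinguishes $\mathcal H_L$ from $\mathcal H_0$ with constant advantage. In $\mathcal H_0$, the variable $Y$ is independent of $X$ and contains an independent $\mathcal N(0,1)$ summand.

Put $\tilde y=d^{-10}|t|Y$. Under $\mathcal H_L$ we have $\tilde y=f(X)+2^{-L}d^{-10}|t|G$. To obtain noisy labels, add Gaussian noise as in (a).

To obtain rounded labels, round $\tilde y$. When $|t|,|G|\le d$, this gives the rounding of $f(X)$ unless $\tilde y$ is within $2^{-L}$ of $2^{-B}\mathbb Z$. Under $\mathcal H_0$, that event has probability at most
$$\Pr(|t|<e^{-d})+2^{1-L}(2^B+d^{10}e^d)=2^{-\Omega(d)}.$$
The event can be tested efficiently. Hence under $\mathcal H_L$, too, it occurs for none of the learner's examples, with probability $1-o(1)$.

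Finally, run the learner and check $|\hat f(X)-\tilde y|\le d^{-10}|t|/8$ on $d$ fresh examples. Under $\mathcal H_L$, a hypothesis of error $d^{-11}$ passes each check with probability $1-o(1)$. Under $\mathcal H_0$, every hypothesis passes with probability at most $1/4$. This distinguishes the two sources, a contradiction. ∎

### 3.3 Algorithmic guarantees

We now show that the square root cannot be improved for planar networks. Put $N=Cdk/\varepsilon$ and $r=\lceil\sqrt k\rceil+1$. In this subsection, $t$ denotes a coordinate chosen by the algorithm.

> **Algorithm 1: Learning a planar ReLU network**
>
> 1. Estimate $A=\mathbb E[y^2(XX^\top-I)]$ and let $e$ be a top unit eigenvector. Write $t=\langle e,X\rangle$ and $X^\perp=X-te$.
> 2. Split $[-N,N]$ into intervals $E$ of length $N^{-Cr}$. For each $E$, each $1\le j\le4$ and each $1\le l\le3r+1$, estimate the tensor $\mathbb E[y^j\,\mathbb 1_{t\in E}\,\mathbf H_l(X^\perp)]$ on $e^\perp$.
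> 3. Flatten the tensor of largest norm along its first index, and let $\hat s$ be a top left singular vector.
> 4. Output the averages of $y$ over a grid of mesh $c\varepsilon$ in the coordinates $(t,\langle\hat s,X\rangle)$.

**Theorem 3.** *For $0\le\sigma\le1$ and $0<\varepsilon<1$, Algorithm 1 learns the planar networks in $\mathcal F_k$ to error $\varepsilon$. Its sample size, running time and SQ cost are all $(dk/\varepsilon)^{O(\sqrt k)}$.*

*Proof.* Step 4 estimates a 1-Lipschitz conditional mean in two variables. It does so to error $\varepsilon/4$ at cost $\mathrm{poly}(1/\varepsilon)$. So it suffices to show that this conditional mean is within $3\varepsilon/4$ of $f$. This is automatic if $\mathbb Ef^2\le\varepsilon^2/4$, so assume otherwise.

First suppose that all expectations are known exactly. The range of $A$ lies in the plane $V$ of the weights, and homogeneity gives $\operatorname{tr}A=2\,\mathbb Ef^2$. Hence the top eigenvalue is at least $\varepsilon^2/4$, and $e\in V$. Complete $e$ to an orthonormal basis $(e,s)$ of $V$, and write $f=f(t,z)$ with $z=\langle s,X\rangle$. Each tensor in Step 2 equals
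$$\mathbb E[y^j\mathbb 1_{t\in E}h_l(z)]\;s^{\otimes l}.$$

If $\mathbb E\operatorname{Var}(f\mid t)\le\varepsilon^2/4$, then any $\hat s$ will do. Otherwise, since $\operatorname{Var}(f\mid t)\le1$, there is a $t_0$ with
$$t_0^2\le2\log(16/\varepsilon^2),\qquad \operatorname{Var}f(t_0,G)\ge\varepsilon^2/8 .$$
Apply Lemma 4 to $H=f(t_0,\cdot)$. Homogeneity gives $f(t_0/\lambda,z)=H(\lambda z)/\lambda$. So for some $\lambda\ge1$, and some $j,l$ in the stated ranges,
$$\big|\mathbb E[f(t_0/\lambda,G)^jh_l(G)]\big|\ge N^{-O(r)} .$$

The expectation is $N^{O(1)}$-Lipschitz in the first argument of $f$, and the Gaussian density at $t_0/\lambda$ is at least $c\varepsilon^2$. Thus some interval $E$ has $|\mathbb E[f^j\mathbb 1_{t\in E}h_l(z)]|\ge N^{-O(r)}$. The conditional moments $\mathbb E[y^j\mid X]$ are related to the powers $f^j$ by a unitriangular matrix with bounded entries. So some tensor in Step 2 has norm at least $N^{-O(r)}$, and $\hat s=\pm s$.

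Now let each matrix and tensor be estimated to within $\zeta$ in norm. Then $e$ is within $O(\zeta/\varepsilon^2)$ of $V$. A rotation of that size turns $f$ into a network whose plane contains $e$. By Bessel's inequality, it changes each tensor by at most $N^{O(1)}\zeta$.

Apply the exact analysis to the rotated network, with $\zeta=N^{-C'r}$ and $C'$ large. Either any $\hat s$ will do, or the chosen tensor is so close to a multiple of $s^{\otimes l}$ that $\hat s$ is within $\varepsilon/10$ of $\pm s$.

There are $N^{O(r)}$ entries to estimate, each with second moment $N^{O(r)}$. After truncation, they can be obtained at cost $N^{O(r)}$ from samples or from queries. ∎

### 3.4 Overall complexity

Polynomially many samples determine a member of $\mathcal F_k$ to error $\varepsilon$ (Bach, 2017), so the obstacles above are computational. The theorems have three consequences.

*Dependence on the dimension.* Let $k\ge d^{2+\delta}$ with $\delta>0$ fixed, and let $\varepsilon=ck^{-3/2}$. Averaging the labels over cells of diameter $\varepsilon/4$ learns any 1-Lipschitz function that vanishes at the origin, at SQ cost $k^{O(d)}$. By Theorem 1, the SQ complexity of $\mathcal F_k$ with exact labels is therefore $k^{\Theta(d)}$.

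*Dependence on the width.* Let $\sqrt k\le d\le\mathrm{poly}(k)$, and let $\varepsilon$ be a small enough inverse polynomial. By Theorems 1 and 3, the SQ complexity of planar networks with exact labels lies between $e^{\Omega(\sqrt k)}$ and $e^{O(\sqrt k\log k)}$. With inverse-polynomial noise and exponentially hard LWE, Theorem 2(a) gives a lower bound of $e^{\Omega(\sqrt k/\log^{3/2}k)}$ for all algorithms. Here we pad the input with irrelevant coordinates.

*Greater depth.* For $f\in\mathcal F_k$, both $\mathrm{ReLU}(f)$ and $\mathrm{ReLU}(-f)$ are 2-hidden layer teachers in the model of Jagatap and Hegde, and their difference is $f$. Their labels are functions of the label of $f$. Theorem 1 thus applies to that model. No SQ procedure of polynomial cost, whatever its initialization, learns all such teachers.

## 4 Discussion

Three questions remain open.

- For networks of arbitrary rank, our lower bound has exponent $\sqrt k$, while the algorithm of Diakonikolas and Kane has exponent $k$. We close this gap only for planar networks.
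- Theorem 2 does not exclude a non-SQ algorithm that reads far more than $k$ digits of each exact label. Lattice reduction uses such precision to learn a single periodic neuron (Song et al., 2021).
- The outer neurons of the chirp are exponentially close to each other. We do not know whether the same bounds hold for polynomially separated neurons.

## Appendix A: Key lemmas

We use the following bound for the trapezoidal rule (Trefethen and Weideman, 2014, Theorem 5.1). Let $g$ be analytic in the strip $|\operatorname{Im}\rho|<\theta$ and tend to zero uniformly there as $|\rho|\to\infty$. Suppose $|g|$ has integral at most $W$ along each horizontal line of the strip. Then, for every $h>0$ and real $\rho_0$,
$$\Big|h\sum_{j\in\mathbb Z}g(\rho_0+jh)-\int_{\mathbb R}g\Big|\le\frac{2W}{e^{2\pi\theta/h}-1}.\tag{6}$$

**Lemma 1.** *Inequality (2) holds for all $\mu,\omega\in\mathbb R$, $\kappa>0$ and $t\ne0$, and all measurable $\psi$ with $|\psi|\le1$ and $\int\psi\,d\nu=0$.*

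*Proof.* The expectation equals $\int\psi(\varphi(u))\Phi(u)\,du$, where
$$\Phi(u)=\frac{|t|}{\kappa\sqrt{2\pi}}\,e^{i\omega\zeta-\zeta^2/2},\qquad\zeta=\frac{tu-\mu}\kappa .$$

Let $\rho_j=(j+\frac12)/m$. On $[u_j,u_{j+1}]$, the chirp takes the value $v$ at the point
$$\alpha\sinh\rho_j\pm v\beta\cosh\rho_j=A\sinh(\rho_j\pm\gamma).$$
The sign is $+$ for odd $j$ and $-$ for even $j$. The numbers $A$ and $\gamma$ depend only on $v$, through $A\cosh\gamma=\alpha$ and $A\sinh\gamma=v\beta$. They satisfy $1\le A\le\alpha$ and $|\gamma|\le\frac1{2m}$.

Changing variables on each piece, the expectation becomes $\int_{-1}^1\psi(v)S(v)\,dv$, where
$$S(v)=\beta\sum_{j\text{ odd}}\cosh\rho_j\,\Phi\big(A\sinh(\rho_j+\gamma)\big)+\beta\sum_{j\text{ even}}\cosh\rho_j\,\Phi\big(A\sinh(\rho_j-\gamma)\big).$$
These are trapezoidal sums of step $2/m$ for the functions $g_\pm(\rho)=\cosh(\rho\mp\gamma)\,\Phi(A\sinh\rho)$. We have
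$$\cosh(\rho-\gamma)+\cosh(\rho+\gamma)=2\cosh\gamma\cosh\rho .$$
So replacing both sums by integrals gives exactly
$$m\beta\cosh\gamma\int\cosh\rho\;\Phi(A\sinh\rho)\,d\rho=\frac{m\alpha\beta}{A^2}\int\Phi=\nu(v)\int\Phi .$$
This term integrates to zero against $\psi$. It remains to bound the error in (6).

Put $D=(t^2+\mu^2)/\kappa^2$ and $\theta=\min\{\frac14,\frac m{3D}\}$. At $u=A\sinh(\rho+i\vartheta)$, with $\rho$ real and $|\vartheta|<\theta$, write $\zeta=\zeta_1+i\zeta_2$. Then $\zeta_1=(tA\cos\vartheta\sinh\rho-\mu)/\kappa$, and
$$\zeta_2^2=\frac{t^2A^2\sin^2\vartheta}{\kappa^2}+\tan^2\vartheta\,\Big(\zeta_1+\frac\mu\kappa\Big)^2\le3\theta^2D+\frac{\zeta_1^2}4 .$$
Since $|\omega\zeta_2|\le(\omega^2+\zeta_2^2)/2$, it follows that
$$|\Phi(u)|\le\frac{|t|}\kappa\exp\Big(\frac{\omega^2}2+3\theta^2D-\frac{\zeta_1^2}4\Big).$$

Also $|\cosh(\rho+i\vartheta\mp\gamma)|\le2\cosh\rho$, and $|d\zeta_1/d\rho|=|t|A\cos\vartheta\cosh\rho/\kappa$. So (6) applies to $g_\pm$ with
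$$W=Ce^{\omega^2/2+3\theta^2D}\le Ce^{\omega^2/2+\theta m}.$$
If $\theta m\ge1$, the error is at most $CW/(e^{\pi\theta m}-1)\le Ce^{\omega^2/2-\theta m}$. If $\theta m<1$, the expectation trivially obeys this last bound. Finally, $\theta m\ge\frac14\min\{m,m^2/D\}$. ∎

**Lemma 2.** *With the parameters (4), a polynomial-time procedure turns $d$ LWE samples with secret $s$ into one sample within $2^{-\Omega(d)}$ of $D_s$. Given uniform samples, its output is within $2^{-\Omega(d)}$ of $D_0$.*

*Proof.* Write $z=\langle s,x\rangle/\sqrt d$ and $e_Y(v)=\exp(\eta vY-\eta^2v^2/2)$. The density of $D_s$ relative to $D_0$ is $1+\Psi(z)$, where
$$\Psi(z)=\psi(\varphi_J(z/t)),\qquad\psi=\frac{e_Y}{\int e_Y\,d\nu}-1 .$$
Call $(t,Y)$ *good* if $e^{-d}\le|t|\le\sqrt d$ and $|Y|\le d$. In Steps 1 and 2 we fix a good pair. Then $|\psi|\le1$ and $\int\psi\,d\nu=0$.

*Step 1: $\Psi$ is an average of small waves.* Say that a function has *amplitude* $\Lambda$ if it equals $\mathbb E[Ue^{i\xi z}]$ for all $z$. Here $(U,\xi)\in\mathbb C\times\mathbb R$ must be efficiently samplable, with $|U|\le\Lambda$.

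Amplitudes add under sums, by choosing a summand at random. They multiply under products, by sampling independently. They are unchanged by dilation.

The function $\varphi_J$ is a signed sum of $2J-1$ hat functions. The two sides of each hat have lengths within a factor 2 of some number $\ell$. Its Fourier transform is explicit and is bounded by $C\ell/(1+\ell^2\xi^2)$. Drawing $\xi$ from the corresponding Cauchy law shows that each hat has amplitude $O(1)$.

Hence $\varphi_J(z/t)$ has amplitude $O(d^2\log d)$, and the exponent in $e_Y(\varphi_J(z/t))$ has amplitude $O(\log d/d)$. We expand the exponential in its power series, and use $\int e_Y\,d\nu=1+o(1)$. This shows that $\Psi$ has amplitude $o(1)\le1/8$. Let $(U,\xi)$ be the resulting pair.

*Step 2: low frequencies can be dropped.* Put $\Gamma=2\pi\sqrt{d\log d}$ and $w(\xi)=\Pr(|G-\xi|\le2\Gamma)$. Then
$$\mathbb E\big[Uw(\xi)e^{i\xi z}\big]=\frac1{\sqrt{2\pi}}\int_{-2\Gamma}^{2\Gamma}\mathbb E\big[e^{i\omega G}\Psi(z+G)\big]\,d\omega .$$
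Let $|z|\le\sqrt d$. Since $|t|u_{J-1}\ge e^d/3$, replacing $\varphi_J$ by $\varphi$ changes the integrand by less than $e^{-d}$. Since $t^2+z^2\le m$, inequality (2) then bounds the integrand by $Ce^{2\Gamma^2-m/4}\le e^{-d}$.

Also $1-w(\xi)\le2e^{-\Gamma^2/2}$ when $|\xi|<\Gamma$. We therefore replace $U$ by $(1-w(\xi))U$ if $|\xi|\ge\Gamma$, and replace $(U,\xi)$ by $(0,\Gamma)$ otherwise. The new pair satisfies
$$|U|\le\tfrac18,\qquad|\xi|\ge\Gamma,\qquad\mathbb E[Ue^{i\xi z}]=\Psi(z)+O(e^{-d/2})\quad\text{for }|z|\le\sqrt d.\tag{7}$$

*Step 3: LWE gives an unbiased estimate of any high-frequency wave.* Given a sample $(a,b)$, let $\chi=e^{2\pi ib/q}$. Form $a'\in(\mathbb R/\mathbb Z)^d$ by adding to each coordinate of $a/q$ independent noise with the Fejér density
$$\sum_{|l|<d}(1-|l|/d)\,e^{2\pi ilu}.$$
Since $q>d$, summing over $a_i\in\mathbb Z_q$ shows that $a'$ is uniform and that $\mathbb E[e^{\pm2\pi ia_i/q}\mid a']=(1-1/d)e^{\pm2\pi ia_i'}$. The coordinates are independent given $a'$, so
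$$\mathbb E[\chi\mid a']=\beta_0e^{2\pi i\langle s,a'\rangle},\qquad\beta_0=(1-1/d)^d\,\mathbb E\cos(2\pi e/q)\ge\tfrac18 .$$

Given $|\xi|\ge\Gamma$, put $\lambda=\xi/(2\pi\sqrt d)$, so that $\lambda^2\ge\log d$. Let $p$ be the density of $\lambda x\bmod1$ for standard Gaussian $x$. Poisson summation gives $p\le(1+3e^{-2\pi^2\lambda^2})^d\le2$.

Keep the sample with probability $p(a')/2$, which is exactly $1/2$ on average. Then draw $x$ from the standard Gaussian conditioned on $\lambda x\equiv a'\pmod 1$. For a kept sample, $x$ is exactly standard Gaussian and $\mathbb E[\chi\mid x]=\beta_0e^{i\xi z}$. If $(a,b)$ was uniform, then $x$ is again standard Gaussian and $\mathbb E[\chi\mid x]=0$.

*Step 4: the procedure.* One trial runs as follows.

1. Draw $(t,Y)$ from its law under $D_0$.
2. If the pair is good, draw $(U,\xi)$ as in (7). Otherwise take $(0,\Gamma)$.
3. Run Step 3. If its sample is kept, output $(t,x,Y)$ with probability $\frac12\big(1+\operatorname{Re}(U\chi)/\beta_0\big)$.

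For uniform samples, the measure of the outputs is $\frac14D_0$. For LWE samples, its density relative to $D_0$ is $\frac14(1+\operatorname{Re}\mathbb E[Ue^{i\xi z}])$, which is at most $\frac12$.

Under both $D_0$ and $D_s$, the pair $(t,Y)$ is good and $|z|\le\sqrt d$, except with probability $2^{-\Omega(d)}$. By (7), the output measure is therefore within $2^{-\Omega(d)}$ of $\frac14D_s$. We return the first output among $d$ trials. All trials fail with probability $2^{-\Omega(d)}$. ∎

**Lemma 3.** *With the parameters (4), let $v_1,\dots,v_K\sim\nu$ be independent. Then $\eta\sum_iv_i$ is within $2^{-\Omega(d)}$ of $2G+Z$, for an efficiently samplable $Z$ independent of $G$.*

*Proof.* Let $\gamma_*$ be $\mathcal N(0,\frac1{2d})$ conditioned on $[-1,1]$. Its density is at most $\sqrt d$, while $\nu\ge1/3$. So $\nu$ is a mixture in which $\gamma_*$ has weight $1/(3\sqrt d)$. Removing the conditioning in all $K$ draws changes their law by at most $2Ke^{-d}$.

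By Chernoff's bound, at least $K/(6\sqrt d)$ draws come from the Gaussian component, except with probability $2^{-\Omega(d)}$. Given the choice of components, these draws contribute a Gaussian of variance at least
$$\frac{\eta^2K}{12d^{3/2}}=\frac{\sqrt d}{12}\ge4 .$$
Split off $2G$ from this Gaussian, and let $Z$ be everything else. ∎

**Lemma 4.** *Let $N\ge\max(k,C)$ and $r=\lceil\sqrt k\rceil+1$. Let $H:\mathbb R\to\mathbb R$ be 1-Lipschitz and piecewise linear with at most $k$ breakpoints. Suppose $|H(0)|\le N$ and $\operatorname{Var}H(G)\ge N^{-3}$. Then there are $1\le\lambda\le N^{42r}$, $1\le j\le4$ and $1\le l\le3r+1$ with*
$$\big|\mathbb E[H(\lambda G)^jh_l(G)]\big|\ge N^{-O(r)} .$$

*Proof.* Let $\delta$ be the supremum of these quantities. We may assume that $\delta\le N^{-C}$.

Differentiating the Gaussian density gives
$$\lambda\frac{d}{d\lambda}\,\mathbb E\,H(\lambda G)^j=\sqrt2\;\mathbb E[H(\lambda G)^jh_2(G)].$$
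So the first four moments of $H(\lambda G)$ vary by at most $N^{O(1)}\delta$ over the whole range of $\lambda$.

Put $\bar H=\mathbb EH(G)$ and $g(z)=H(\lambda z)-\bar H$. At $\lambda=1$, Gaussian concentration gives $\mathbb Eg^2\le1$ and $\mathbb Eg^4\le C$. Hence for every $\lambda$ in the range,
$$\tfrac12N^{-3}\le\mathbb Eg^2\le2,\qquad\mathbb Eg^4\le C,\qquad|\mathbb E[gh_l]|\le N^{O(1)}\delta\quad(0\le l\le3r+1).\tag{8}$$

The function $H-\bar H$ changes sign at most $k+1$ times. Let $R=N^{21}$. The sets $\{\lambda/R<|u|<\lambda R\}$, for $\lambda=R,R^3,\dots,R^{2r-1}$, are disjoint. So for one such $\lambda$, the function $g$ has at most $r$ sign changes $z_i$ in $\Omega=\{1/R<|z|<R\}$. Fix this $\lambda$ and define
$$P(z)=\pm z^a\prod_i\frac{z-z_i}{1+|z_i|},\qquad a\in\{2r,2r+1\}.$$
We choose the sign and $a$ so that $gP\ge0$ on both halves of $\Omega$.

By (8) and the Paley–Zygmund inequality, $|g(G)|\ge\frac12N^{-3/2}$ with probability at least $cN^{-6}$. For any real $z'$,
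$$\Pr\big(|G-z'|\le N^{-8}(1+|z'|)\big)\le CN^{-8}.$$
Exclude these events for $z'=0$ and for each $z_i$. This leaves probability at least $cN^{-6}/2$ on which also $|P|\ge N^{-8(3r+1)}$. Therefore
$$\mathbb E|gP|\ge N^{-8(3r+2)}\ge N^{-40r}.$$

We have $|P(z)|\le R^{-2r}$ for $|z|\le1/R$, and $|P(z)|\le\max(1,|z|)^{3r+1}$ everywhere. Cauchy–Schwarz and the Gaussian tail bound give $\mathbb E[|gP|\mathbb 1_{\Omega^c}]\le3N^{-42r}$. Hence $\mathbb E[gP]\ge\frac12N^{-40r}$.

On the other hand, $P$ has degree at most $3r+1$ and $\mathbb EP^2\le N^{O(r)}$. So (8) gives $\mathbb E[gP]\le N^{O(r)}\delta$. Thus $\delta\ge N^{-O(r)}$. ∎
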